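# Stepwise Tikhonov Regularisation: A Short Proof of Exact Recovery by Diagonal Dominance

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the exact recovery theorem of Delgado, Chen and Middleton for Stepwise Tikhonov Regularisation (STIR). The theorem concerns noiseless measurements of a vector with $\gamma$ nonzero elements, taken with a regression matrix that has no zero column. Its condition involves a coherence-like constant $\tau^{(0)}$ of the matrix that initialises the algorithm. The original proof follows this constant through every update. We replace that analysis by one diagonal dominance estimate for the initial matrix. The argument gives recovery in $\gamma$ steps when $(2\gamma-1)\tau^{(0)}<1$, whereas the original theorem requires $(2\gamma+1)\tau^{(0)}<1$ and nondegeneracy of the later iterates. A known example shows that recovery can be impossible when $(2\gamma-1)\tau^{(0)}=1$. We also derive the two original one-step conditions for noisy measurements from a single inequality.**

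***Index Terms*—exact recovery, forward selection, Tikhonov regularisation, diagonal dominance.**

## I. Introduction

Predicting HIV-1 drug resistance from the viral genotype can be posed as a regression problem in which a few relevant mutations must be picked from many candidates [1]. Delgado, Chen and Middleton [2] introduced Stepwise Tikhonov Regularisation (STIR) for this task. At each step, STIR adds the variable whose coefficient would be largest in magnitude if it were freed from a quadratic penalty.

Guarantees for greedy methods are often expressed through the mutual coherence $\mu$ of the regressors. Tropp [3] showed that Orthogonal Matching Pursuit (OMP) recovers a vector with $\gamma$ nonzero elements from noiseless data when $(2\gamma-1)\mu<1$. Cai, Wang and Xu [4] showed that this condition is sharp. Herzet et al. [5], [6] analysed OMP and Orthogonal Least Squares by bounding the correlations between the projected regressors after $k$ steps. Wang and Shim [7] gave a short proof for OMP by viewing each residual as a new sparse measurement. These results do not apply to STIR as they stand, because its selection rule is different.

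The analysis of STIR in [2], which is the only one known to us, uses a constant $\tau^{(k)}$ computed from the inverse matrix held at step $k$. Theorems 2 and 3 of [2] give conditions on $\tau^{(k)}$ for one step to be correct. They lead to Theorem 4 of [2], which guarantees a complete noiseless run from $\tau^{(0)}$ alone, and which we take as the main theorem. Its proof derives a rational recursion for the normalised elements of the inverse, deduces $\tau^{(k)}\le\tau^{(k-1)}/(1-\tau^{(k-1)})$, iterates this bound, and inserts the result into the one-step condition.

The present paper proves the main theorem without the one-step conditions, the recursion, or any $\tau^{(k)}$ with $k\ge1$. The idea is to write the error of a candidate fit, at any step, in terms of the *initial* inverse. Diagonal dominance then shows that the errors in the freed coefficients cannot exceed the largest coefficient still missing, and one comparison completes the proof.

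Examining a coordinate of largest magnitude is the classical device for diagonally dominant matrices [8], [9]. Working with a sparse error vector in the original coordinates is close in spirit to [7]. Diagonal dominance has also been used for one-shot variable screening [10]. Our contribution is the application of these ideas to the candidate fits of STIR. No cited result is needed in the proofs.

Section II sets out the problem and Section III recalls the algorithm. Section IV states the recovery results, of which Theorem 2 is the main one, and Section V concludes. The proofs are collected in Appendix A.

*Notation and basic definitions:* We write $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$, $\operatorname{supp}u$ for the set of indices with $u_i\ne0$, and $\|u\|_0$ for its size. For $\mathcal S\subseteq\{1,\dots,n\}$, the diagonal matrix $W_{\mathcal S}$ has $i$-th diagonal element $0$ if $i\in\mathcal S$ and $1$ otherwise. An empty maximum is zero.

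## II. Problem formulation

The data are a matrix $A\in\mathbb R^{m\times n}$ and measurements

$$y=Au+\eta, \tag{1}$$

where $u\in\mathbb R^n$ is unknown and $\eta\in\mathbb R^m$ is noise. We seek the positions of the $p$ elements of $u$ that are largest in magnitude.

Fix any $\rho>0$, and put $G=A^\top A/\rho$ and $b=A^\top y/\rho$. The Tikhonov problem that frees the variables in $\mathcal S$ is to minimise $\|y-Ax\|_2^2+\rho\,x^\top W_{\mathcal S}x$. Its normal equations are

$$(G+W_{\mathcal S})x=b. \tag{2}$$

We call $\mathcal S$ *admissible* if $Z=(G+W_{\mathcal S})^{-1}$ exists and $Z_{j,j}\ne1$ for every $j\notin\mathcal S$. Since $G+W_{\mathcal S}$ is symmetric and positive semi-definite, $Z$ is symmetric and positive definite whenever it exists. The identity

$$I-(G+I)^{-1}=A^\top(AA^\top+\rho I)^{-1}A$$

shows that the empty set is admissible exactly when $A$ has no zero column.

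For an admissible $\mathcal S$, let $x=Zb$ and define the *scores*

$$s_j=\frac{x_j}{1-Z_{j,j}},\qquad j\notin\mathcal S. \tag{3}$$

## III. Stepwise Tikhonov Regularisation

Table I recalls the algorithm of [2]. Ties may be broken arbitrarily.

**TABLE I. The STIR algorithm.**

> 1) Given $A,y,\rho,p$, start from $\mathcal S^{(0)}=\emptyset$, $Z^{(0)}=(G+I)^{-1}$ and $x^{(0)}=Z^{(0)}b$.
> 2) For $k=0,\dots,p-1$:
>    - a) choose $\ell\notin\mathcal S^{(k)}$ to maximise $|s_\ell|$, where $s_j=x^{(k)}_j/(1-Z^{(k)}_{j,j})$;
>    - b) $\mathcal S^{(k+1)}=\mathcal S^{(k)}\cup\{\ell\}$;
>    - c) $x^{(k+1)}=x^{(k)}+s_\ell Z^{(k)}e_\ell$;
>    - d) $Z^{(k+1)}=Z^{(k)}+Z^{(k)}e_\ell e_\ell^\top Z^{(k)}/(1-Z^{(k)}_{\ell,\ell})$.
> 3) Output $x^{(p)}$.

The next lemma says that $s_j$ is the coefficient that variable $j$ would receive if it were freed. It is the Sherman–Morrison update [11], as used in [2, Theorem 1], and we verify it directly.

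*Lemma 1:* Suppose that $Z=(G+W_{\mathcal S})^{-1}$ exists. Let $x=Zb$, $j\notin\mathcal S$ and $\mathcal T=\mathcal S\cup\{j\}$. Then

$$(G+W_{\mathcal T})Ze_j=(1-Z_{j,j})e_j. \tag{4}$$

If $Z_{j,j}\neq1$, then $G+W_{\mathcal T}$ has inverse $Z+Ze_je_j^\top Z/(1-Z_{j,j})$, and the candidate fit $v=x+s_jZe_j$ satisfies

$$(G+W_{\mathcal T})v=b,\qquad v_j=s_j. \tag{5}$$

□

*Proof:* See Appendix A. ■

Consequently, as long as no denominator vanishes, the iterates in Table I satisfy $Z^{(k)}=(G+W_{\mathcal S^{(k)}})^{-1}$ and $x^{(k)}=Z^{(k)}b$.

## IV. Exact Recovery Conditions

For an admissible $\mathcal S$, with $Z=(G+W_{\mathcal S})^{-1}$, let

$$\tau_{\mathcal S}=\max_{\substack{i,j\notin\mathcal S\\ i\ne j}}\frac{|Z_{i,j}|}{|1-Z_{j,j}|},\qquad \epsilon_{\mathcal S}\ge\max_{j\notin\mathcal S}\frac{|e_j^\top ZA^\top\eta|}{\rho\,|1-Z_{j,j}|}. \tag{6}$$

For $\mathcal S=\mathcal S^{(k)}$, the first quantity is the constant $\tau^{(k)}$ of [2], and the noise bound $\epsilon^{(k)}$ of [2] is a valid choice for the second. In particular, $\tau^{(0)}=\tau_\emptyset$.

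We begin with a single step in the presence of noise.

*Theorem 1:* Let $y$ satisfy (1), and let $\mathcal S$ be admissible with $\tau_{\mathcal S}<1$. Suppose that $\ell\notin\mathcal S$ and $\beta\ge0$ satisfy

$$|u_\ell|>\beta+\frac{2}{1-\tau_{\mathcal S}}\Big(\tau_{\mathcal S}\sum_{i\notin\mathcal S\cup\{\ell\}}|u_i|+\epsilon_{\mathcal S}\Big). \tag{7}$$

Then $|s_\ell|>|s_j|$ for every $j\notin\mathcal S$ with $|u_j|\le\beta$. □

*Proof:* See Appendix A. ■

Two choices of $\beta$ give the one-step theorems of [2].

*Corollary 1:* Let $y$ satisfy (1), and let $\mathcal S$ be admissible with $\tau_{\mathcal S}<1$. Order the indices so that $|u_1|\ge\dots\ge|u_n|$, and put $u_{n+1}=0$ and $\gamma=\|u\|_0$.

(a) If $\mathcal S=\{1,\dots,\ell-1\}$ with $\ell\le\gamma$, and

$$|u_\ell|>|u_{\ell+1}|+\frac{2\tau_{\mathcal S}}{1-\tau_{\mathcal S}}\sum_{i=\ell+1}^{\gamma}|u_i|+\frac{2\epsilon_{\mathcal S}}{1-\tau_{\mathcal S}},$$

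then $|s_\ell|>|s_j|$ for all $j>\ell$.

(b) Suppose that $p\le\gamma$, that $|u_p|>|u_{p+1}|$, and that $\mathcal S$ contains exactly $q<p$ of the indices $1,\dots,p$. Let $\ell$ maximise $|u_\ell|$ outside $\mathcal S$, so that $\ell\le p$. If

$$|u_\ell|>|u_{p+1}|+\frac{2\tau_{\mathcal S}}{1-\tau_{\mathcal S}}\big((p-q-1)|u_\ell|+(\gamma-p)|u_{p+1}|\big)+\frac{2\epsilon_{\mathcal S}}{1-\tau_{\mathcal S}},$$

then $|s_\ell|>|s_j|$ for all $j\notin\mathcal S$ with $j>p$. □

Part (a) contains [2, Theorem 2]. Part (b) contains [2, Theorem 3], whose hypothesis has the larger factor $p-q$ in place of $p-q-1$.

We now state the main theorem. Its proof does not use Theorem 1 or Corollary 1.

*Theorem 2:* Let $A$ have no zero column, let $\rho>0$, and let $y=Au$ with $\|u\|_0=\gamma\ge1$. If

$$(2\gamma-1)\,\tau^{(0)}<1, \tag{8}$$

then STIR with $p=\gamma$ never divides by zero, and it ends with $\mathcal S^{(\gamma)}=\operatorname{supp}u$ and $x^{(\gamma)}=u$. □

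*Proof:* See Appendix A. ■

*Remark 1:* Theorem 4 of [2] assumes $\gamma<\frac12(1/\tau^{(0)}-1)$, which implies (8). It also assumes that $\mathcal S^{(0)},\dots,\mathcal S^{(\gamma-1)}$ are admissible. We keep this assumption only for $\mathcal S^{(0)}$, where it is needed to define $\tau^{(0)}$. Thus Theorem 2 contains that result and allows one more nonzero element. For example, the threshold $7.47$ reported in [2] for its HIV-1 regression matrix becomes $8.47$. □

*Remark 2:* The strict inequality in (8) is necessary for a guarantee of this form. We use the example of [4], up to scaling. Take $n=2\gamma$ and $A=I-\mathbf 1\mathbf 1^\top/n$, where $\mathbf 1$ is the vector of ones. As $A$ is an orthogonal projector, $Z^{(0)}=I-A/(1+\rho)$. Hence

$$\tau^{(0)}=\frac{1/n}{1-1/n}=\frac1{2\gamma-1}$$

for every $\rho>0$. The vectors $u=e_1+\dots+e_\gamma$ and $u-\mathbf 1$ have disjoint supports of size $\gamma$ and give the same measurements. No method can recover both. □

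## V. Conclusions

The noiseless recovery theorem for STIR follows from a diagonal dominance estimate for the initial matrix, with no need to bound the elements of the updated matrices. For a regression matrix without zero columns, this argument gives the sharp condition $(2\gamma-1)\tau^{(0)}<1$ and also shows that the first $\gamma$ steps are well defined. With noise, the two one-step guarantees of [2] are instances of one comparison between scores.

## Appendix A
## Technical details

We first verify Lemma 1 and treat the one-step results. We then establish the diagonal dominance estimate, Lemma 2, and deduce the main theorem. The proof of the main theorem uses only Lemmas 1 and 2.

*Proof of Lemma 1:* Since $W_{\mathcal T}=W_{\mathcal S}-e_je_j^\top$, we have

$$(G+W_{\mathcal T})Z=I-e_je_j^\top Z. \tag{9}$$

Applying (9) to $e_j$ gives (4). Adding to (9) the product of (4) with $e_j^\top Z/(1-Z_{j,j})$ gives the stated inverse. This inverse maps $b$ to $v$, and $v_j=x_j+s_jZ_{j,j}=s_j$. ■

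*Proof of Theorem 1:* Write $\tau=\tau_{\mathcal S}$, $\epsilon=\epsilon_{\mathcal S}$ and $L=\sum_{i\notin\mathcal S}|u_i|$. We start from the same identity as [2], which follows from (1) and (2):

$$x=u-ZW_{\mathcal S}u+ZA^\top\eta/\rho .$$

For $j\notin\mathcal S$, dividing row $j$ by $1-Z_{j,j}$ gives $|s_j-u_j|\le\tau(L-|u_j|)+\epsilon$. If also $|u_j|\le\beta$, then $|s_j|\le(1-\tau)\beta+\tau L+\epsilon$. Therefore

$$|s_\ell|-|s_j|\ge(1-\tau)(|u_\ell|-\beta)-2\tau(L-|u_\ell|)-2\epsilon,$$

which is positive by (7). ■

*Proof of Corollary 1:* For (a), take $\beta=|u_{\ell+1}|$. For (b), take $\beta=|u_{p+1}|$ and note that the sum in (7) is at most $(p-q-1)|u_\ell|+(\gamma-p)|u_{p+1}|$. ■

From here on, $A$ has no zero column and $\tau=\tau^{(0)}$.

*Lemma 2:* Let $\mathcal T$ be a nonempty index set, and let $u,v\in\mathbb R^n$ be any vectors with $(G+W_{\mathcal T})v=Gu$. Put $N=|\mathcal T\cup\operatorname{supp}u|-1$. If $N\tau<1$, then

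$$|u_i-v_i|\le N\tau\,\|W_{\mathcal T}u\|_\infty\qquad\text{for all } i\in\mathcal T. \tag{10}$$

□

*Proof of Lemma 2:* Let $h=u-v+W_{\mathcal T}v$. This vector equals $u-v$ on $\mathcal T$ and $u$ elsewhere, so it has at most $N+1$ nonzero elements, all in $\mathcal T\cup\operatorname{supp}u$. The hypothesis says that $(G+I)(u-v)=h$, that is, $u-v=Z^{(0)}h$. For $i\in\mathcal T$, row $i$ of this equation reads

$$(1-Z^{(0)}_{i,i})\,h_i=\sum_{t\ne i}Z^{(0)}_{i,t}\,h_t .$$

The sum has at most $N$ nonzero terms, and $Z^{(0)}$ is symmetric, so (6) gives

$$|h_i|\le N\tau\|h\|_\infty\qquad\text{for all } i\in\mathcal T. \tag{11}$$

As $N\tau<1$, either $h=0$ or its largest magnitude is attained outside $\mathcal T$, where $h$ equals $u$. In both cases $\|h\|_\infty=\|W_{\mathcal T}u\|_\infty$, and (11) becomes (10). ■

*Proof of Theorem 2:* Let $\Gamma=\operatorname{supp}u$. Here $b=Gu$, and (8) implies $\gamma\tau<1$. Suppose that $k<\gamma$ steps have been completed with $\mathcal S=\mathcal S^{(k)}\subset\Gamma$. For $j\notin\mathcal S$, write $\mathcal T=\mathcal S\cup\{j\}$.

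First, $s_j$ is defined. Otherwise $w=Z^{(k)}e_j$ would satisfy $w_j=1$ and, by (4), $(G+W_{\mathcal T})w=0$. But Lemma 2, applied to the pair $(0,w)$ with $N=k$, gives $w_j=0$.

Next, let $a=\max_{i\notin\mathcal S}|u_i|>0$, attained at $r\in\Gamma\setminus\mathcal S$. By (5), Lemma 2 applies to each candidate fit and gives $|s_j-u_j|\le N\tau a$, where $N=\gamma-1$ if $j\in\Gamma$ and $N=\gamma$ otherwise. Hence, for every $j\notin\Gamma$, condition (8) yields

$$|s_j|\le\gamma\tau a<a-(\gamma-1)\tau a\le|s_r|.$$

The next index selected therefore lies in $\Gamma\setminus\mathcal S$, and by induction $\mathcal S^{(\gamma)}=\Gamma$. Finally, $(G+W_\Gamma)u=b$, so $x^{(\gamma)}=Z^{(\gamma)}b=u$. ■
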